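# On a Chebyshev–Halley continuation that is uniformly superlinear up to the Kantorovich bound in finite dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We combine Newton corrections with a weighted mean of the Chebyshev and the Halley methods, whose weight is read from the degree of logarithmic convexity. Consider $m$ equations, in any norm, whose second derivative is bounded by $M$ and has Lipschitz constant $N$. Under Kantorovich's condition $2M\beta\eta\le1$, equality included, the method reaches the error $2^{-k}\eta$ after $O(m\log(2+k/m)+\log(2+N\eta/M))$ evaluations and linear systems, with an absolute constant. The solution may be singular of any corank, or arbitrarily close to other solutions. The result extends to Banach spaces under a finite codimension condition on the derivative at the solution, and to Newton paths on which the Kantorovich quantity is bounded. Among methods that form their vectors by evaluations, linear systems and linear combinations, the dependence on $m$ cannot be removed.

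*Mathematics Subject Classification:* 65J15, 65H10, 65H20.

*Key words and phrases:* Chebyshev's method, Halley's method, Kantorovich theorem, singular solutions, clusters of zeros, uniform error bounds.

## 1. Introduction

Let $X$ and $Y$ be real or complex Banach spaces, $\Omega\subseteq X$ an open convex set and $F:\Omega\to Y$ twice Fréchet differentiable. We wish to approximate a solution $x^*$ of

$$F(x)=0. \tag{1}$$

Where $F'(x)$ is invertible, we write $\Gamma(x)=F'(x)^{-1}$ and $g_F(x)=\Gamma(x)F(x)$. The degree of logarithmic convexity is the operator $L_F(x)v=\Gamma(x)F''(x)(g_F(x),v)$. Ezquerro and Hernández [6] studied the mean of a Halley step and a Chebyshev step with weights $\alpha$ and $1-\alpha$, that is,

$$\Phi_{\alpha,F}(x)=x-\Big[I+\tfrac12L_F(x)+\tfrac\alpha4L_F(x)^2J\Big]g_F(x),\qquad J=\big(I-\tfrac12L_F(x)\big)^{-1}. \tag{2}$$

They considered $\alpha\in(-15,2)$ and asked which weight should be preferred under Kantorovich conditions.

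None of these weights is superlinear on the whole Kantorovich class. For a scalar quadratic with a double root, each step multiplies the error by $(9-\alpha)/24$ [6, Theorem 2.5]. When the two roots are close, this slow phase lasts arbitrarily long. Newton's method has the same defect [8]. For systems, $F'(x^*)$ can have a large kernel and many small singular values of different sizes, none of which is known beforehand.

We have two aims. The first is to choose the weight so that the convergence is superlinear, with a bound that does not involve the conditioning of $x^*$. The second is to show that the dimension, or a substitute for it, has to enter such a bound.

The starting point is that the scalar function

$$W_\alpha(\mu)=1+\frac\mu2+\frac{\alpha\mu^2}{4-2\mu}$$

associated with (2) satisfies $W_9(0)=1$ and $W_9(1/2)=2$. So a weight near $9$ is accurate both where $F$ behaves linearly along the Newton direction and where it behaves like a square. We will prove that, in dimension $m$, the Newton path has one of these two behaviours outside $O(m)$ ranges of scales, and that $L_F$ detects them.

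The classical results on singular solutions concern one fixed equation near its solution. Newton's method converges there with ratio $1/2$ under suitable regularity [15]. Nearly doubled steps, followed by corrections, restore superlinear convergence, in some results for kernels of any finite dimension ([2], [9], [12], [14]). We use that idea. The constants in those results depend on the inverse of $F'(x^*)$ on a complement of its kernel, so they are not uniform over nearly singular equations. A recent superlinear endgame treats corank one [11], and clusters of zeros of embedding dimension one are treated in [7]. Renegar [16] obtains a doubly logarithmic dependence on the accuracy for polynomial systems, at a cost exponential in the dimension. We know of no published bound for the Kantorovich class that is superlinear, polynomial in the dimension and independent of the conditioning of $x^*$.

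Following the Newton path is standard [3]. The idea of bounding the curved parts of a path in terms of the dimension comes from linear programming ([13], [17]). Our count of these parts uses the $K$-functional of interpolation theory [1].

Section 2 contains the method, the convergence theorem and the lower bound. Section 3 gives classes of equations to which they apply.

## 2. A Kantorovich theorem and uniform error bounds

We write $\log$ for $\log_2$, $g=g_F$ and $\sigma(x)=\|g(x)\|$. We assume that

**(I)** $\Gamma(x_0)$ exists for some $x_0\in\Omega$, and $\|\Gamma(x_0)\|\le\beta$.

**(II)** $\|F''(x)\|\le M$ for $x\in\Omega$, where $M>0$.

**(III)** $\|F''(x)-F''(y)\|\le N\|x-y\|$ for $x,y\in\Omega$.

**(IV)** $0<\sigma(x_0)\le\eta$.

**(V)** There are $H\ge1$ and a continuous path $z:[0,1]\to\Omega$ with $z(1)=x_0$ and $F(z(T))=TF(x_0)$. At each *path point* $z=z(T)$, $T>0$, the inverse $\Gamma(z)$ exists, $\overline{B(z,\sigma(z))}\subset\Omega$, and

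$$h(z):=M\|\Gamma(z)\|\,\sigma(z)\le H.$$

We put $x^*=z(0)$.

**(VI)** There are an integer $m\ge1$, a number $\gamma>0$ and a subspace $X_1\subseteq X$ of codimension at most $m$ such that

$$\|F'(x^*)v\|\ge\gamma\operatorname{dist}(v,\ker F'(x^*)),\qquad v\in X_1.$$

We will see that Kantorovich's condition implies (V) with $H=1$. If $\dim X=m$, then (VI) holds with $X_1=\{0\}$ and any $\gamma$.

The weight is chosen by means of the defect

$$d(x)=\min_{\lambda\in\{0,1/2\}}\frac{\|L_F(x)g(x)-\lambda g(x)\|}{\sigma(x)}+\frac NM\,\sigma(x).$$

Let $c_0$ be a sufficiently large absolute constant, and put

$$t_*=(2H)^{-c_0},\qquad \ell_*=\log(1/t_*),\qquad \nu=\lceil40H\ell_*\rceil.$$

We start from $x_0$, $T_0=1$ and $t_{-1}=t_*$. Stage $n\ge0$ sets

$$t_n=\min\big\{t_*,\ \max\{t_{n-1}^2,\ d(x_n)^{1/4}\}\big\},\qquad T_{n+1}=t_nT_n,\qquad G=F-T_{n+1}F(x_0), \tag{3}$$

and obtains $x_{n+1}$ from $x_n$ in one of two ways.

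*Long stage*, if $d(x_n)\le t_*^4$. Compute $\Phi_{\alpha_n,G}(x_n)$ with

$$\alpha_n=\frac{(3+\sqrt{t_n})(3+t_n)}{(1+\sqrt{t_n})^3}, \tag{4}$$

and then take four Newton steps for $G=0$. When $H>1$, the inverse $J$ in (2) need not exist, and we replace it by the number $4/(3+t_n)$. The step is then of the Chebyshev-like type of [5].

*Short stage*, otherwise. For $j=1,\dots,\nu$, take one Newton step for $F-t_*^{j/\nu}T_nF(x_0)=0$. Then take $\nu$ Newton steps for $G=0$.

The method uses $H$ and $N/M$, but not $m$, $\gamma$ or the required accuracy. By an *operation* we mean one evaluation of $F(y)$, $F'(y)v$ or $F''(y)(v,w)$, or the solution of one linear system with an invertible operator $F'(y)+F''(y)w$.

**Theorem 2.1.** *Assume* (I)–(VI), *and let* $\Lambda=\log(2+N\eta/M+M\eta/\gamma)$. *Then the method is well defined, its iterates lie in $\Omega$, and*

$$\|x_n-x^*\|\le28H^2\eta\sqrt{T_n},\qquad n\ge0. \tag{5}$$

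*For every $k\ge1$, this bound is at most $2^{-k}\eta$ after no more than*

$$C\Big[m\log\Big(2+\frac km\Big)+mH\log(2H)+H\Lambda\Big] \tag{6}$$

*operations, where $C$ is an absolute constant. The number of operations is also at most $CH(k+\log(2H))$.*

**Corollary 2.2.** *Assume* (I)–(IV), $2M\beta\eta\le1$ *and* $\overline{B(x_0,r^*)}\subset\Omega$, *where* $r^*=(1-\sqrt{1-2M\beta\eta})/(M\beta)$. *Then* (V) *holds with $H=1$. If moreover $\dim X=m<\infty$, the error $2^{-k}\eta$ is reached after at most*

$$C\Big[m\log\Big(2+\frac km\Big)+\log\Big(2+\frac{N\eta}M\Big)\Big]$$

*operations, with an absolute constant $C$, whatever the norms of $X$ and $Y$.*

The proof needs five lemmas. Until the end of the proof of Theorem 2.1, we divide the norm of $Y$ by $M$. Thus $M=1$, the constants $N$ and $\gamma$ are rescaled accordingly, and $\|\Gamma(z)\|\le H/\sigma(z)$ at path points.

The notations $a\lesssim b$ and $O(b)$ indicate a bound $(2H)^cb$, where $c$ is absolute and independent of $c_0$. The constant $c_0$ is fixed last. So in each of the finitely many places where it is needed, a factor $t_*$ absorbs such a constant.

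The first lemma describes the path.

**Lemma 2.3.** *Let $z=z(T)$ be a path point and $\sigma=\sigma(z)$. For $0<t\le1$, write $z_t=z(tT)$ and $\sigma_t=\sigma(z_t)$. Then*

$$\|z_t-z\|\le6H\sigma,\qquad\|x^*-z\|\le6H\sigma,\qquad\frac{t\sigma}{7H^2}\le\sigma_t\le4H\sqrt t\,\sigma,$$

*and $\|\Gamma(z_t)F'(z)\|\lesssim1/t$.*

*Proof.* By the inverse function theorem, $dz_t/dt=g(z_t)/t$. The arc from $z$ to $z_t$ therefore has length $r(t)=\int_t^1\sigma_\tau\,d\tau/\tau$. We have

$$g(z_t)=t\,\Gamma(z_t)F'(z)g(z),\qquad\|\Gamma(z_t)F'(z)\|\le1+Hr(t)/\sigma_t. \tag{7}$$

Hence $\sigma_t^2\le t\sigma\sigma_t+tH\sigma r(t)$, and so $\sigma_t\le t\sigma+\sqrt{tH\sigma r(t)}$. Since $r(\tau)\le r(t)$ for $\tau\ge t$, integration gives

$$r(t)\le\sigma+2\sqrt{H\sigma r(t)}\le\sigma+2H\sigma+\tfrac12r(t).$$

Thus $r(t)\le6H\sigma$. This proves the first two estimates and the upper bound for $\sigma_t$.

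The lower bound follows from $t\,g(z)=\Gamma(z)F'(z_t)g(z_t)$ and $\|\Gamma(z)F'(z_t)\|\le1+6H^2$. Inserting it in (7) gives the last assertion. □

**Lemma 2.4.** *Let $z$ be a path point, $\sigma=\sigma(z)$, and $\|y-z\|\le\xi\sigma$ with $\xi\le1/(8H)$. Then $y\in\Omega$, $\|\Gamma(y)\|\le2H/\sigma$, and*

(a) $\|y-z\|\le2\|\Gamma(z)(F(y)-F(z))\|$;

(b) $\|y-\Gamma(y)(F(y)-F(z))-z\|\le H\xi^2\sigma$;

(c) $\|\Gamma(y)F(z)-g(z)\|\le2H\xi\sigma$ *and* $\|g(y)-g(z)\|\le4H\xi\sigma$;

(d) $\sigma\|\Gamma(y)F''(y)-\Gamma(z)F''(z)\|\lesssim\xi(1+N\sigma)$ *and* $|d(y)-d(z)|\lesssim\xi(1+d(z))$.

*Proof.* By (V), $y\in\Omega$. The Banach lemma [10] gives the bound for $\Gamma(y)$. Items (a) and (b) follow from Taylor's formula at $z$ and at $y$, respectively, with remainder at most $\|y-z\|^2/2$.

For (c), use

$$\Gamma(y)F(z)-g(z)=\Gamma(y)(F'(z)-F'(y))g(z),$$

and note that $\|\Gamma(y)(F(y)-F(z))\|\le2\xi\sigma$ by (b).

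The first part of (d) follows from (III) and $\|\Gamma(y)-\Gamma(z)\|\le2H^2\xi/\sigma$. The second follows from the first and (c), because $\sigma(y)\ge\sigma/2$ and $N\sigma\le d(z)$. □

Next we show that a small defect at one point justifies a long step. Put $\zeta_n=z(T_n)$ and $s_n=\sigma(\zeta_n)$.

**Lemma 2.5.** *All the stages are well defined and*

$$\|x_n-\zeta_n\|\le t_{n-1}^{16}s_n,\qquad n\ge0. \tag{8}$$

*Moreover, $d(x_n)\ge t_n^4$ implies $d(\zeta_n)\ge t_n^4/3$.*

*Proof.* Estimate (8) is trivial for $n=0$. Assume it for $n$, and write $x=x_n$, $z=\zeta_n$, $\sigma=s_n$, $t=t_n$, $g=g(z)$ and $L=L_F(z)$. As $t\ge t_{n-1}^2$, we have $\|x-z\|\le t^8\sigma$. By Lemma 2.4(d),

$$|d(x)-d(z)|\le\tfrac12t^4(1+d(z)). \tag{9}$$

This proves the last assertion of the lemma.

*Suppose that the stage is long.* Then $d(x)\le t^4$, and (9) gives $d(z)\le3t^4$. So $N\sigma\le3t^4$ and $\|Lg-\lambda g\|\le3t^4\sigma$ for some $\lambda\in\{0,1/2\}$. Define

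$$\varphi(\tau)=1-\tau\ \text{ if }\lambda=0,\qquad\varphi(\tau)=2(1-\sqrt\tau)\ \text{ if }\lambda=\tfrac12.$$

In both cases $1-\varphi+\lambda\varphi^2/2=\tau$. For $t\le\tau\le1$, we compare $y_\tau=z-\varphi(\tau)g$ with the path point $z_\tau$ of Lemma 2.3.

The ratio $\|y_\tau-z_\tau\|/\sigma_\tau$ is continuous and vanishes at $\tau=1$. Whenever it is at most $1/(8H)$, we have $y_\tau\in\Omega$, and Taylor's formula gives

$$\Gamma(z)\big(F(y_\tau)-F(z_\tau)\big)=\tfrac12\varphi(\tau)^2(Lg-\lambda g)+O(N\sigma^2)=O(t^4\sigma).$$

Lemma 2.4(a) at $z_\tau$ and Lemma 2.3 then yield

$$\|y_\tau-z_\tau\|\lesssim\frac{t^4\sigma}{\tau}\lesssim\frac{t^4\sigma_\tau}{\tau^2}\le t^2\sigma_\tau. \tag{10}$$

So the ratio never reaches $1/(8H)$, and (10) holds on all of $[t,1]$.

Now $G=F-tF(z)$. By Lemma 2.4(c) and (d),

$$g_G(x)=(1-t)g+O(t^8\sigma),\qquad L_G(x)=(1-t)L+O(t^8).$$

With $\mu=(1-t)\lambda$, it follows that $L_G(x)g=\mu g+O(t^4\sigma)$.

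If $H=1$, then $\|L_G(x)\|\le3/2$. Hence $J$ exists, $\|J\|\le4$, and $Jg=(1-\mu/2)^{-1}g+O(t^4\sigma)$. If $H>1$, the number replacing $J$ equals $(1-\mu/2)^{-1}$ when $\lambda=1/2$, and it multiplies a term $O(t^4\sigma)$ when $\lambda=0$. In every case,

$$\Phi_{\alpha_n,G}(x)=z-(1-t)W_{\alpha_n}(\mu)\,g+O(t^4\sigma).$$

Substitution of (4) gives $W_{\alpha_n}((1-t)/2)=2/(1+\sqrt t)$, while $W_{\alpha_n}(0)=1$. Thus $(1-t)W_{\alpha_n}(\mu)=\varphi(t)$ for both values of $\lambda$. From (10) and $t\sigma\lesssim\sigma_t$ we conclude that

$$\|\Phi_{\alpha_n,G}(x)-z_t\|\le t\sigma_t/H.$$

By Lemma 2.4(b), each Newton step for $G$ squares the bound for $H\xi$. Four steps give (8) for $n+1$.

*Suppose that the stage is short.* By Lemma 2.4(c), $\ln\sigma(z(T))$ is a $4H$-Lipschitz function of $\ln T$. Consecutive target values of $\ln T$ differ by at most $1/(40H)$, so $\sigma$ changes between them by a factor less than $2$.

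A point with relative error $\xi\le1/(64H)$ at one target therefore has relative error at most

$$\frac2{64H}+\frac2{40H}<\frac1{8H}$$

at the next target. One Newton step restores $\xi\le1/(64H)$. The last $\nu$ steps reduce $\xi$ to at most $2^{-2^\nu}\le t_*^{16}$. □

It remains to show that the defect is usually very small. For a bounded linear operator $A$ from $X$ into a normed space and $s>0$, define

$$K_s(v)=\inf_{w\in X}\Big(\|v-w\|+\frac{\|Aw\|}s\Big),\qquad\omega_A(s)=\sup\{K_s(v):\|v\|\le1,\ \|Av\|\le s\}.$$

The function $K_s$ is a seminorm, and

$$K_s(v)\le\min\{\|v\|,\|Av\|/s\},\qquad K_s(v)\le\omega_A(s)\max\{\|v\|,\|Av\|/s\}. \tag{11}$$

For a matrix in the Euclidean norm, $\omega_A(s)$ is small when $s$ is far, in ratio, from every singular value. The next lemma counts the remaining scales in any norm.

**Lemma 2.6.** *Suppose that $\|Av\|\ge\gamma\operatorname{dist}(v,\ker A)$ on a subspace $X_1$ of codimension at most $m$. Let $0<\varepsilon\le1$, and let $\rho_0,\dots,\rho_m>0$ satisfy $\rho_0\le\varepsilon\gamma/8$ and $\rho_{j+1}\le(\varepsilon/8)^2\rho_j$. Then $\omega_A(\rho_j)\le\varepsilon$ for some $j$.*

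*Proof.* Otherwise there are vectors $v_j$ with $\|v_j\|\le1$, $\|Av_j\|\le\rho_j$ and $K_{\rho_j}(v_j)>\varepsilon$. Some combination $v=\sum b_jv_j$, with coefficients not all zero, lies in $X_1$. Choose $i$ maximizing $|b_j|\sqrt{\rho_j}$, and normalize so that $b_i=1$.

With $q=\varepsilon/8$, (11) gives

$$K_{\rho_i}(b_jv_j)\le\sqrt{\rho_i/\rho_j}\,\min\{1,\rho_j/\rho_i\}\le q^{|i-j|}.$$

Also,

$$K_{\rho_i}(v)\le\operatorname{dist}(v,\ker A)\le\frac1\gamma\sum_j|b_j|\rho_j\le\frac1\gamma\sum_j\sqrt{\rho_i\rho_j}\le\frac q{1-q}.$$

Since $v_i=v-\sum_{j\ne i}b_jv_j$, we obtain $K_{\rho_i}(v_i)\le3q/(1-q)<\varepsilon$, a contradiction. □

From now on $A=F'(x^*)$, and $\bar A$ denotes $A$ followed by the quotient map onto $Y/\operatorname{span}\{F(x_0)\}$.

Lemma 2.6 applies to $\bar A$ with $m+1$ and $\gamma/2$. Indeed, let $\psi$ be a functional of norm one with $\psi(F(x_0))=\|F(x_0)\|$. For $y\in\ker\psi$ and any scalar $\tau$, we have $\|\tau F(x_0)\|\le\|y-\tau F(x_0)\|$, and hence $\|y\|\le2\|y-\tau F(x_0)\|$. So $\|\bar Av\|\ge\|Av\|/2$ on $X_1\cap\ker(\psi A)$. Finally, $\ker A\subseteq\ker\bar A$.

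**Lemma 2.7.** *Let $z$ be a path point, $\sigma=\sigma(z)$ and $0<\varepsilon\le1$. If $\omega_A(\sigma)$, $\omega_{\bar A}(\sigma)$ and $N\sigma$ are all at most $\varepsilon$, then $d(z)\lesssim\varepsilon$.*

*Proof.* Put $e=z-x^*$, $g=g(z)$ and $Q=\Gamma(z)A$. By Lemma 2.3, $\|e\|\lesssim\sigma$ and $\|Q\|\lesssim1$. Consequently $\|Qv\|\lesssim K_\sigma(v)$ for every $v$, where $K_\sigma$ refers to $A$. We write $v\approx w$ for $v-w=O(\varepsilon\sigma)$.

The vector $v=(I-Q)e$ satisfies $\|v\|\lesssim\sigma$ and $Av=(F'(z)-A)(e-v)=O(\sigma^2)$. So (11) gives

$$Q(I-Q)e\approx0. \tag{12}$$

By (III), we have $2F(z)=(F'(z)+A)e+O(N\sigma^3)$ and $(F'(z)-A)e=F''(z)(e,e)+O(N\sigma^3)$. Applying $\Gamma(z)$,

$$2g\approx e+Qe,\qquad\Gamma(z)F''(z)(e,e)\approx(I-Q)e. \tag{13}$$

As $F(z)$ is a nonzero multiple of $F(x_0)$, we also have $\|\bar Ae\|\le\|Ae-F(z)\|\lesssim\sigma^2$. By (11) for $\bar A$, there are a vector $w\approx e$ and a scalar $\tau$ with $Aw-\tau F(z)=O(\varepsilon\sigma^2)$. Therefore $Qe\approx\tau g$, and in particular $|\tau|\lesssim1$. Now (13) yields

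$$e\approx(2-\tau)g,\qquad(I-Q)e\approx2(1-\tau)g. \tag{14}$$

Applying $Q$ to these relations and using (12), we find

$$(2-\tau)Qg\approx\tau g,\qquad(1-\tau)Qg\approx0.$$

Hence $\tau(1-\tau)g\approx0$, that is, $|\tau(1-\tau)|\lesssim\varepsilon$. So $\tau=\tau_0+O(\varepsilon)$ for some $\tau_0\in\{0,1\}$. From (13) and (14),

$$(2-\tau_0)^2L_F(z)g\approx2(1-\tau_0)g.$$

This says that $L_F(z)g\approx g/2$ or $L_F(z)g\approx0$. □

*Proof of Theorem 2.1.* The method is well defined by Lemma 2.5. By (8) and Lemma 2.3, $\|x_n-x^*\|\le7Hs_n$ and $s_n\le4H\eta\sqrt{T_n}$. This is (5).

Put $u_n=\log(1/T_n)$ and $\ell_n=\log(1/t_n)$, so that $u_{n+1}-u_n=\ell_n\ge\ell_*$. We claim that, for every $\ell\ge\ell_*$,

$$\#\{n:\ u_n\ge2\Lambda,\ \ell\le\ell_n<2\ell\}\le92(m+1). \tag{15}$$

At most $26$ of these indices have $u_n<2\Lambda+26\ell$. Let $n$ be one of the others.

Call an index $j$ *forced* if $t_j\ne t_{j-1}^2$. At an index that is not forced, $\ell_j=2\ell_{j-1}$. If no index $j\le n$ were forced, we would have $u_n<\ell_n<2\ell$, which is false. Let $n'\le n$ be the last forced index. Then

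$$\ell_{n'}\le\ell_n<2\ell,\qquad0\le u_n-u_{n'}<2\ell.$$

By (3), $d(x_{n'})\ge t_{n'}^4$, so Lemma 2.5 gives $d(\zeta_{n'})\ge2^{-8\ell}/3$. Take $\varepsilon=2^{-10\ell}$. By Lemma 2.7, one of $\omega_A(s_{n'})$, $\omega_{\bar A}(s_{n'})$ and $Ns_{n'}$ exceeds $\varepsilon$.

We have $4H2^{-2\ell}\le1/64$ and $u_{n'}\ge2\Lambda+24\ell$. Hence

$$s_{n'}\le4H\eta\,2^{-\Lambda-12\ell}\le\frac\varepsilon{64}\,\eta\,2^{-\Lambda}.$$

It follows that $Ns_{n'}\le\varepsilon$ and $s_{n'}\le\varepsilon\gamma/64$. Therefore $\omega_A(s_{n'})>\varepsilon$ or $\omega_{\bar A}(s_{n'})>\varepsilon$.

Select the first of the indices $n$ under consideration and every forty-sixth one after it. Consecutive corresponding values $u_{n'}$ differ by at least $44\ell$. By Lemma 2.3, the corresponding values $s_{n'}$ decrease in ratios at most $4H2^{-22\ell}\le(\varepsilon/8)^2$. By Lemma 2.6, at most $m$ of them have $\omega_A>\varepsilon$, and at most $m+1$ have $\omega_{\bar A}>\varepsilon$. The set in (15) thus has at most $26+46(2m+1)$ elements, which proves the claim.

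By (5), it suffices to reach $u_n\ge U=2k+2\ell_*$. A long stage costs a bounded number of operations, and any stage costs at most $CH\ell_*$. There are at most $U/\ell_*+1$ stages, which proves the last assertion of the theorem.

For (6), the last stage and the stages with $u_n<2\Lambda$ cost at most $CH(\Lambda+\ell_*)$ in total. Divide the remaining stages into the classes $2^j\ell_*\le\ell_n<2^{j+1}\ell_*$, $j\ge0$. Their lengths $\ell_n$ add up to at most $U$. So by (15), their number is at most

$$\sum_{j\ge0}\min\Big\{92(m+1),\frac{2k+2}{2^j}\Big\}\le Cm\log\Big(2+\frac km\Big).$$

The short ones all belong to the class $j=0$, and together they cost at most $CmH\ell_*$. Since $\ell_*=c_0\log(2H)$, (6) follows. □

*Proof of Corollary 2.2.* Put $a=M\beta$, $D(T)=\sqrt{1-2a\eta(1-T)}$ and $r(T)=(1-D(T))/a$. We solve $z'=\Gamma(z)F(x_0)$, $z(1)=x_0$, for decreasing $T$. Let $\varrho(T)$ be the length travelled.

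While $a\varrho<1$, the Banach lemma gives $(1-a\varrho)\|z'\|\le\eta$. Hence $\varrho-a\varrho^2/2\le\eta(1-T)$, that is, $\varrho(T)\le r(T)<r^*$ for $T>0$. The solution therefore exists on $(0,1]$, has finite length and extends continuously to $T=0$. Clearly $F(z(T))=TF(x_0)$.

Moreover, $\|\Gamma(z)\|\le\beta/D$ and $\sigma(z)\le T\eta/D$. Thus

$$h(z(T))\le\frac{a\eta T}{1-2a\eta+2a\eta T}\le\frac12.$$

Also $r^*-r(T)=\int_0^T\eta\,d\tau/D(\tau)\ge T\eta/D(T)$, which gives the inclusion required in (V). If $\dim X=m$, apply Theorem 2.1 with $H=1$, $X_1=\{0\}$ and $\gamma=M\eta$. □

We turn to the second aim. Call a method a *span method* if all its vectors are obtained from $x_0$ by operations and linear combinations. The coefficients may depend on $F$ in any way. For quadratic operators, this class contains Newton's method, iteration (2) with arbitrary weights, and the method above. The next construction is suggested by the relation between Newton's method and the Strahler number of trees [4].

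**Theorem 2.8.** *Let $m\in\{1,2,\dots,\infty\}$. There is a quadratic operator on $\ell^1$ that satisfies* (I)–(V) *with $x_0=0$, $M=\beta=H=1$, $\eta=1/2$ and $N=0$, satisfies* (VI) *with $\gamma=1/2$ if $m<\infty$, and has the following property. To reach the error $2^{-k}\eta$, every span method needs*

(a) *at least $\min\{k,m\}$ operations;*

(b) *at least $m-1+\log(k/(m+1))$ operations, if $k>m$.*

*For finite $m$, assertion* (a) *also holds for such an operator in dimension $m$.*

*Proof.* Let $a_1,a_2,\dots$ be the unit vectors. Define a symmetric bilinear operator $B$ of norm one by $B(a_j,a_j)=a_{j+1}$ and, for $i<j$,

$$B(a_i,a_j)=a_j\ \text{ if }j\le m,\qquad B(a_i,a_j)=0\ \text{ if }j>m.$$

Let $F(x)=x-\frac12a_1-\frac12B(x,x)$. Conditions (I)–(IV) are clear, and (V) follows from Corollary 2.2. Solving (1) coordinate by coordinate gives

$$x_j^*=2^{-j}\quad(j\le m),\qquad x^*_{m+i}=2^{1-(m+1)2^i}\quad(i\ge1).$$

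For $j>m$ we have $F'(x^*)a_j=a_j-x_j^*a_{j+1}$. So (VI) holds on the closed span of these $a_j$.

Let $E_n=\operatorname{span}\{a_1,\dots,a_n\}$, with $E_0=\{0\}$. Then $B(E_n,E_{n+1})\subseteq E_{n+1}$, so evaluations at vectors of $E_n$ have values in $E_{n+1}$. For $y,w\in E_n$, the operator $F'(y)+F''(y)w=F'(y+w)$ leaves the finite-dimensional space $E_{n+1}$ invariant. So does its inverse, when it exists.

After $n$ operations, all vectors therefore lie in $E_n$, and the error is at least $x^*_{n+1}$. This gives (a) and (b). For the last assertion, restrict to $E_m$ and set $B(a_m,a_m)=0$. □

**Remark.** By (6), the method has $R$-order at least $2^{1/(Cm)}$ per operation, uniformly over the class. Theorem 2.8 with $m=\infty$ shows that (VI) cannot simply be dropped, since no span method is then superlinear. For $H=1$ and bounded $\Lambda$, the upper and lower bounds agree up to a constant when $k=O(m)$, and also when $m$ is fixed. We do not close the general gap between $m+\log(k/m)$ and $m\log(k/m)$. The results concern exact arithmetic, and $c_0$ has not been tuned for practical use.

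## 3. Examples

*Quadratic systems.* Consider $x=c+B(x,x)$ in an $m$-dimensional normed space, where $B$ is symmetric and bilinear and $0<4\|B\|\|c\|\le1$. Corollary 2.2 applies with $x_0=0$ and $N=0$. The error $2^{-k}\|c\|$ is reached with $O(m^4\log(2+k/m))$ arithmetic operations, comparisons, square roots and evaluations of the norm, independently of the coefficients.

Every corank occurs in this class. In the maximum norm, take

$$F_j(x)=x_j-\tfrac12x_j^2-\tfrac12(1-\delta_j^2),\qquad0\le\delta_j<1.$$

The zeros have coordinates $1\pm\delta_j$, and $F'(x^*)=\operatorname{diag}(\delta_j)$. So the same bound covers a zero of multiplicity $2^m$ and a cluster of $2^m$ zeros with $m$ different scales.

*Hammerstein equations.* In $C[0,1]$, let $F(x)=x-f-\mathcal K\phi(x)$, where $\mathcal K$ is an integral operator with continuous kernel and $|\phi'|\le b$ on the relevant range. Choose an operator $\mathcal K_m$ of finite rank at most $m$ with $\|\mathcal K-\mathcal K_m\|\le1/(2b)$. Then (VI) holds with $X_1=\ker(\mathcal K_m\phi'(x^*))$ and $\gamma=1/2$. Under (I)–(V), Theorem 2.1 applies with a number $m$ that depends only on the kernel and on $b$.

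*Beyond Kantorovich's condition.* Suppose that $M\|\Gamma(z)\|\,\|z-x^*\|\le\kappa$ along the Newton path. This is the usual growth of the inverse near a regular singularity of first order ([9], [15]). Taylor's formula gives $\sigma(z)\le(1+\kappa/2)\|z-x^*\|$, and hence $h(z)\le\kappa(1+\kappa/2)$. So (V) holds as soon as $\Omega$ contains the required balls. Conversely, by Lemma 2.3, (V) implies this growth condition with $\kappa=6H^2$.

## References

[1] J. Bergh and J. Löfström, Interpolation Spaces, *Springer, Berlin*, 1976.

[2] D. W. Decker and C. T. Kelley, Convergence acceleration for Newton's method at singular points, *SIAM J. Numer. Anal.* **19** (1982), 219–229.

[3] P. Deuflhard, Newton Methods for Nonlinear Problems, *Springer, Berlin*, 2004.

[4] J. Esparza, S. Kiefer and M. Luttenberger, Newtonian program analysis, *J. ACM* **57** (2010), Article 33.

[5] J. A. Ezquerro, J. M. Gutiérrez, M. A. Hernández and M. A. Salanova, Chebyshev-like methods and quadratic equations, *Rev. Anal. Numér. Théor. Approx.* **28** (1999), 23–35.

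[6] J. A. Ezquerro and M. A. Hernández, On a class of iterations containing the Chebyshev and the Halley methods, *Publ. Math. Debrecen* **54** (1999), 403–415.

[7] M. Giusti, G. Lecerf, B. Salvy and J.-C. Yakoubsohn, On location and approximation of clusters of zeros: case of embedding dimension one, *Found. Comput. Math.* **7** (2007).

[8] W. B. Gragg and R. A. Tapia, Optimal error bounds for the Newton–Kantorovich theorem, *SIAM J. Numer. Anal.* **11** (1974), 10–13.

[9] A. Griewank, On solving nonlinear equations with simple singularities or nearly singular solutions, *SIAM Rev.* **27** (1985), 537–563.

[10] L. V. Kantorovich and G. P. Akilov, Functional Analysis, *Pergamon Press, Oxford*, 1982.

[11] M. Karapetyants, V. Kolmogorov and J. Zapata, A superlinear arclength endgame for corank-one singular polynomial systems, arXiv:2607.06329 (2026).

[12] C. T. Kelley and R. Suresh, A new acceleration method for Newton's method at singular points, *SIAM J. Numer. Anal.* **20** (1983), 1001–1009.

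[13] R. D. C. Monteiro and T. Tsuchiya, A new iteration-complexity bound for the MTY predictor-corrector algorithm, *SIAM J. Optim.* **15** (2005), 319–347.

[14] C. Oberlin and S. J. Wright, An accelerated Newton method for equations with semismooth Jacobians and nonlinear complementarity problems, *Math. Program.* **117** (2009), 355–386.

[15] G. W. Reddien, On Newton's method for singular problems, *SIAM J. Numer. Anal.* **15** (1978), 993–996.

[16] J. Renegar, On the worst-case arithmetic complexity of approximating zeros of systems of polynomials, *SIAM J. Comput.* **18** (1989), 350–370.

[17] S. A. Vavasis and Y. Ye, A primal-dual interior point method whose running time depends only on the constraint matrix, *Math. Program.* **74** (1996), 79–120.
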